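# A SHORT PROOF OF THE RIBEIRO–SOUMIS BOUND COMPARISON FOR MULTIPLE-DEPOT VEHICLE SCHEDULING

Claude

*Autonomous unpublished manuscript*

Ribeiro and Soumis proved that the set partitioning and multicommodity flow formulations of the multiple-depot vehicle scheduling problem have the same linear programming bound. They also proved that this bound is at least the additive bound built from reduced costs of the assignment and shortest path relaxations. We give a short, self-contained proof in their setting, where trip compatibility is acyclic. The inequality is a telescoping sum. The equality follows by clearing denominators and pairing the vehicles that reach a trip with those that leave it. We also replace their worst-case families by one timetable with two trips. For a suitable optimal dual solution of the assignment relaxation, it gives an additive bound of zero against a positive optimum. With other costs, which satisfy their shorter return path assumption, it gives exactly half the optimum.

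---

The multiple-depot vehicle scheduling problem (**MDVSP**) asks for the cheapest way to operate a timetable of trips $T_1,\dots,T_n$ from depots $D_1,\dots,D_m$, where $D_k$ houses $r_k$ vehicles. A pair $(T_i,T_j)$ is compatible when a vehicle can finish $T_i$ in time to start $T_j$. Compatibility is assumed to be acyclic, which is automatic for trips of positive duration. A duty starts at a depot, serves one or more successively compatible trips, and ends at the same depot. Its cost is the sum of the costs of its connections, which may be arbitrary real numbers. A schedule is a set of duties that serves each trip once and uses at most $r_k$ duties from $D_k$.

The problem is NP-hard for $m\ge2$ (Bertossi, Carraresi and Gallo 1987). Carpaneto et al. (1989) obtained a lower bound $z_{\rm ADD}$ by the additive technique of Fischetti and Toth (1989), starting from an assignment relaxation **AP**. Ribeiro and Soumis (1994) compared this bound with a flow formulation, also denoted **MDVSP**, and with a set partitioning formulation **MDVSP′** suited to column generation. Write $v(\cdot)$ for the optimal value, taken as $+\infty$ for an infeasible problem, and use a bar for the continuous relaxation. Their main result, contained in their Theorems 2 and 3, is

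$$v(\mathbf{AP})\le z_{\rm ADD}\le v(\overline{\mathbf{MDVSP}})=v(\overline{\mathbf{MDVSP'}}).\tag{1}$$

For the second inequality they use a sensitivity argument for reduced costs, a separate copy of the variables for each relaxation, and Lagrangian decomposition (Guignard and Kim 1987). For the equality they use Dantzig–Wolfe decomposition and the extreme rays of its subproblems. The simplest earlier proof of the equality known to us invokes the flow decomposition theorem (Ford and Fulkerson 1962; Ahuja, Magnanti and Orlin 1993). De Lima et al. (2022) and Yamín, van Hoeve and Ralphs (2026) take that route for general arc flow models. That theorem is in turn proved by finding a path or circuit, subtracting its bottleneck flow, and inducting on the support. Related to the inequality is the work of Bianco, Mingozzi and Ricciardelli (1994), who obtain bounds by constructing dual solutions of the set partitioning relaxation.

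Our proof of (1) needs no Lagrangian, extreme rays, circuit search or induction on the support, and it constructs no dual solution of either full relaxation. Its one outside fact is that a linear program with integer constraint data and a nonempty bounded feasible set has a rational optimal solution (Schrijver 1986). The two devices it uses are old. The telescoping sum is how Fischetti and Toth justify additive bounds, and we evaluate it at fractional points. Pairing entering with leaving arcs is the classical way to split an Eulerian digraph into closed trails. Our contribution is the observation that these two steps suffice, together with the two-trip example.

Section 1 treats additive bounds in general. Section 2 states the flow model and proves the inequalities in (1), and Section 3 proves the equality. Section 4 deals with the worst case, and Section 5 concludes.

## 1. THE ADDITIVE BOUND AS A TELESCOPING SUM

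Consider the following problem.

**Problem P**

$$\text{Minimize } c\cdot x\quad\text{subject to } x\in\mathcal R_1\cap\dots\cap\mathcal R_q.$$

Here $\mathcal R_t=\{x\ge0: B^tx\ge b^t\}$ for $t<q$, with equations written as pairs of inequalities. The last set $\mathcal R_q$ may also carry integrality requirements.

The additive procedure starts with $c^1=c$. Stage $t$ computes $\delta_t=\min\{c^t\cdot x:x\in\mathcal R_t\}$, which is assumed to exist. If $t<q$, it also takes an optimal dual solution $u^t\ge0$, so that $u^t\cdot b^t=\delta_t$. It then passes on residual costs lying between zero and the reduced costs:

$$0\le c^{t+1}\le c^t-u^tB^t.\tag{2}$$

The result is $z_{\rm ADD}=\delta_1+\dots+\delta_q$. This is the framework in which Ribeiro and Soumis prove their comparison. All choices allowed by (2) are covered below.

The Lagrangian decomposition bound is the supremum, over the multipliers, of

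$$L(\lambda^2,\dots,\lambda^q)=\inf\Big\{c\cdot w^1+\sum_{t=2}^q\lambda^t\cdot(w^t-w^{t-1}) : w^t\in\mathcal R_t \text{ for all } t\Big\}.$$

Only part i of the next theorem is needed for (1). Parts ii and iii recover Proposition 2 and Theorem 1 of Ribeiro and Soumis.

**Theorem 1.** *For the procedure just described:*

i. *$z_{\rm ADD}\le c\cdot x$ for every $x\in\mathcal R_1\cap\dots\cap\mathcal R_q$.*

ii. *$z_{\rm ADD}=L(c^2,\dots,c^q)$, so $z_{\rm ADD}$ is at most the Lagrangian decomposition bound.*

iii. *If removing the integrality requirements from $\mathcal R_q$ leaves $\delta_q$ unchanged, then $z_{\rm ADD}\le v(\overline{\mathbf P})$.*

**Proof.** For $t<q$ and $x\in\mathcal R_t$, condition (2) gives

$$\delta_t=u^t\cdot b^t\le u^tB^tx\le(c^t-c^{t+1})\cdot x\le c^t\cdot x.\tag{3}$$

i. Add the inequalities $\delta_t\le(c^t-c^{t+1})\cdot x$ for $t<q$ to $\delta_q\le c^q\cdot x$. The right-hand sides sum to $c\cdot x$.

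ii. By (3), the minimum of $(c^t-c^{t+1})\cdot x$ over $\mathcal R_t$ is $\delta_t$. The objective defining $L(c^2,\dots,c^q)$ equals $\sum_{t<q}(c^t-c^{t+1})\cdot w^t+c^q\cdot w^q$. Minimize it term by term.

iii. Apply part i with $\mathcal R_q$ replaced by its continuous relaxation. ∎

## 2. THE FLOW MODEL AND ITS LOWER BOUNDS

Let $N=\{1,\dots,n\}$ and $K=\{1,\dots,m\}$. The graph $G^k=(V^k,A^k)$ has a node for each trip and a node $n+k$ for $D_k$. Its arcs are the compatible pairs $(i,j)$, together with $(n+k,j)$ and $(j,n+k)$ for all $j\in N$. Arc $(i,j)$ has cost $c_{ij}$, and $x^k_{ij}$ counts the vehicles of $D_k$ that use it. All sums run over existing arcs.

**Problem MDVSP**

$$\text{Minimize }\sum_{k\in K}\sum_{(i,j)\in A^k}c_{ij}x^k_{ij}$$

over integer $x\ge0$, subject to

$$\sum_{k}\sum_i x^k_{ij}=1\qquad(j\in N),\tag{4}$$

$$\sum_i x^k_{ij}=\sum_i x^k_{ji}\qquad(k\in K,\ j\in V^k),\tag{5}$$

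$$\sum_j x^k_{n+k,j}\le r_k\qquad(k\in K).\tag{6}$$

The following relaxations are linear programs in the same variables $x\ge0$.

**Assignment Bound.** Problem **AP** is obtained from $\overline{\mathbf{MDVSP}}$ by replacing the $m$ equations (5) at each trip with their sum. A vehicle may then finish at a depot other than its own. To reach the usual transportation form, merge identical columns, add slack variables for idle vehicles to (6), and perform invertible row operations. These steps do not affect the reduced costs.

**Shortest Path Bound.** For $\ell\in N$, problem $\mathbf{SP}_\ell$ keeps only (5) and the equation (4) for $j=\ell$. With nonnegative costs, its value is that of the cheapest duty through $T_\ell$, over all depots. (Proposition 1 below confirms this interpretation, but the proof of (1) does not use it.)

**Additive Bound.** Assume that **AP** is feasible. Run the procedure of Section 1 with **AP** as the first stage, followed by any finite sequence of problems $\mathbf{SP}_\ell$. The sequence may be chosen adaptively and may contain repetitions.

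**Theorem 2.** *For every such run,*

$$v(\mathbf{AP})\le z_{\rm ADD}\le v(\overline{\mathbf{MDVSP}}).$$

*Also, $v(\mathbf{SP}_\ell)\le v(\overline{\mathbf{MDVSP}})$ for every $\ell\in N$.*

**Proof.** We have $\delta_1=v(\mathbf{AP})$, and $\delta_t\ge0$ for $t\ge2$ because $c^t\ge0$. This gives the first inequality. Every feasible point of $\overline{\mathbf{MDVSP}}$ is feasible for **AP** and for each $\mathbf{SP}_\ell$. The last assertion follows at once, and the second inequality follows from Theorem 1i. ∎

## 3. THE COLUMN GENERATION BOUND

Let $\Omega_k$ be the set of duties of $D_k$, and let $\Omega=\bigcup_k\Omega_k$. Write $c_p$ for the cost of duty $p$. Put $a_{jp}=1$ if $p$ serves $T_j$, and $a_{jp}=0$ otherwise.

**Problem MDVSP′**

$$\text{Minimize }\sum_{p\in\Omega}c_py_p$$

over integer $y\ge0$, subject to

$$\sum_{p\in\Omega}a_{jp}y_p=1\qquad(j\in N),\tag{7}$$

$$\sum_{p\in\Omega_k}y_p\le r_k\qquad(k\in K).\tag{8}$$

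The bounds $y_p\le1$ follow from (7). Column generation computes $v(\overline{\mathbf{MDVSP'}})$.

For real $y\ge0$, let $x(y)$ be the flow that sends $y_p$ units along each duty $p$, in the graph of its depot. This flow satisfies (5) and has the same cost as $y$. Substituting it into (4) and (6) gives exactly (7) and (8). Hence, in the continuous relaxations,

$$y\text{ is feasible}\iff x(y)\text{ is feasible}.\tag{9}$$

**Proposition 1.** *Every rational $x\ge0$ satisfying (5) equals $x(y)$ for some $y\ge0$.*

**Proof.** Choose an integer $M\ge1$ such that $Mx$ is integral. In each $G^k$, replace arc $(i,j)$ by $Mx^k_{ij}$ parallel copies. By (5), equally many copies enter and leave each trip. Pair the entering copies with the leaving ones arbitrarily.

The pairs link all the copies into arc-disjoint chains. Links occur only at trips and compatibility is acyclic, so each chain has a first and a last arc. These must leave and enter the depot, the only node where copies are unpaired. Thus each chain is a duty. Let $y_p$ be the number of chains that follow $p$, divided by $M$. Counting the copies of each arc gives $x(y)=x$. ∎

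**Theorem 3.** $v(\overline{\mathbf{MDVSP}})=v(\overline{\mathbf{MDVSP'}})$.

**Proof.** By (9), the left side is at most the right side. This also settles the case where $\overline{\mathbf{MDVSP}}$ is infeasible. Otherwise its variables lie in $[0,1]$ by (4) and (5), so it has a rational optimal solution $x$. Write $x=x(y)$ by Proposition 1. Then $y$ is feasible by (9) and has the same cost. ∎

This completes the proof of (1). In scheduling terms, a fractional solution with denominator $M$ is a schedule in which every trip is run $M$ times by a fleet $M$ times as large.

**Remark.** Residual costs are sometimes justified combinatorially, without dual variables. The comparison covers this case too. Suppose that, in place of (2), we know only that $c^{t+1}\ge0$ and that $d=c^t-c^{t+1}$ satisfies $d\cdot x\ge\delta_t$ at the integer points of $\mathcal R_t$.

For **AP**, this inequality extends to all of $\mathcal R_t$, because a transportation polytope with integer supplies and demands has integer vertices (Schrijver 1986). For $\mathbf{SP}_\ell$, every duty through $T_\ell$ has $d$-cost at least $\delta_t$. Every other duty has nonnegative $d$-cost, since arbitrarily many copies of it can be added to an integer solution. By (7), $d\cdot x(y)\ge\delta_t$ for every feasible $y$ of $\overline{\mathbf{MDVSP'}}$. The sum in Theorem 1i, evaluated at $x(y)$, again gives $z_{\rm ADD}\le v(\overline{\mathbf{MDVSP'}})$.

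## 4. WORST-CASE ANALYSIS WITH TWO TRIPS

Ribeiro and Soumis obtain the worst-case ratios $0$ and $1/2$ from two families of instances, the second of which reaches $1/2$ only in the limit. They select a particular optimal dual solution of **AP**, and we do the same.

Place $D_1$ and $D_2$, with one vehicle each, at the ends of a two-way street of length 1. Two trips run simultaneously, and hence are incompatible: $T_1$ from $D_1$ to $D_2$, and $T_2$ from $D_2$ to $D_1$. Empty travel costs its length, and a charge $\theta\in[0,1]$ for the trip itself is added to each arc entering a trip. For $\{j,k\}=\{1,2\}$ the costs are therefore

$$c_{D_jT_j}=\theta,\qquad c_{T_jD_j}=1,\qquad c_{D_kT_j}=1+\theta,\qquad c_{T_jD_k}=0.$$

Call this instance $\Gamma(\theta)$.

**Theorem 4.** *In $\Gamma(\theta)$, $v(\mathbf{MDVSP})=2+2\theta$ and $v(\mathbf{AP})=2\theta$. There is an optimal dual solution of **AP** for which $z_{\rm ADD}=2\theta$, whatever shortest path stages follow. In particular, for $\theta=0$ both bounds can be zero while the optimum is positive.*

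**Proof.** Every duty serves one trip and costs $1+\theta$, which gives the optimum. The circuit $D_1T_1D_2T_2D_1$ is feasible for **AP** and costs $2\theta$.

In transportation form, **AP** sends one unit out of and into each node, with a zero-cost loop at each depot for an idle vehicle. Its dual maximizes $\sum_i(\alpha_i+\beta_i)$ subject to $c_{ij}-\alpha_i-\beta_j\ge0$ on all arcs and loops. Take the following values.

| | $D_1$ | $D_2$ | $T_1$ | $T_2$ |
|---|---|---|---|---|
| $\alpha$ | $0$ | $-1$ | $1$ | $0$ |
| $\beta$ | $0$ | $-1$ | $\theta$ | $1+\theta$ |

The reduced cost is 2 on $(D_2,T_1)$, on $(T_2,D_2)$ and on the loop at $D_2$, and it is zero elsewhere. The dual value is $2\theta$, so both solutions are optimal.

Let $x^*$ send one unit along each of the duties $D_1T_1D_1$ and $D_1T_2D_1$. Then $c^2\cdot x^*=0$ by (2). Moreover, $x^*$ is feasible for both $\mathbf{SP}_1$ and $\mathbf{SP}_2$, which omit (6). Theorem 1i, applied to stages $2,\dots,q$, gives $\sum_{t\ge2}\delta_t\le0$. These terms are nonnegative, so $z_{\rm ADD}=2\theta$. ∎

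The *shorter return path assumption* requires that, for all $j$ and $k$, the return cost $c_{j,n+k}$ be at most the cost of any path from $n+k$ to $j$ in $G^k$. The rerouting argument below is due to Ribeiro and Soumis. Only the tight instance differs from theirs.

**Theorem 5.** *For a feasible instance with nonnegative costs that satisfies the shorter return path assumption,*

$$\tfrac12\,v(\mathbf{MDVSP})\le v(\mathbf{AP})\le z_{\rm ADD}.$$

*Equality holds throughout in $\Gamma(1)$ with the dual solution of Theorem 4.*

**Proof.** As a transportation problem, **AP** has an integer optimal solution. In it each trip has one predecessor and one successor. By acyclicity the solution consists of depot-to-depot chains, at most $r_k$ of which start at $D_k$.

Redirect the last arc of each chain to the depot where the chain started. The result is a schedule. Each new arc costs no more than the part of the chain before it, so the total cost at most doubles. This proves the first inequality, and the second is in Theorem 2.

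Finally, $\Gamma(1)$ satisfies the assumption because $1\le1$ and $0\le2$. Its optimum is 4, and both bounds equal 2. ∎

The instance $\Gamma(1)$ has symmetric street travel times, with each trip's duration charged to its entering arcs. It thus belongs to the symmetric case described by Ribeiro and Soumis.

## 5. CONCLUSIONS

The comparison (1) rests on two steps: summing inequality (3), and pairing arcs as in Proposition 1. The larger saving is in the first step. It removes Lagrangian decomposition from the proof and recovers the Lagrangian identity as a by-product.

The saving over textbook flow decomposition is more modest. That theorem handles irrational flows and limits the number of paths used. Neither feature is needed to compare optimal values, so one arbitrary pairing can replace its iteration.

The worst-case ratios already occur with two trips. As in the original paper, the examples for the additive bound concern a specified optimal dual solution of the assignment relaxation, and we make no claim for every such solution.
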